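\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[round]{natbib}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\QQ}{\mathscr{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\St}{\mathbb{S}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}

\title{Probabilistic Knowledge about Binary Relations\\ Has No Universal Generative Formalism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Jiang and Quan proved that universal knowledge representation formalisms exist and are all recursively isomorphic, which suggests that the style of representation does not matter. Their knowledge bases answer yes or no. We show that the style does matter when the answers are probabilities. We keep their requirements: the syntax is decidable, answers can be effectively approximated from below, and answers do not depend on the names of objects. If a theory may merely \emph{constrain} a distribution, then universal formalisms still exist and are recursively isomorphic. If every theory must \emph{generate} a distribution, as a probabilistic program does, then universality is lost as soon as queries can combine ground atoms of a binary predicate by conjunction and disjunction. For every such formalism and every $\varepsilon>0$, there is a computable name-invariant distribution that each theory gets wrong by more than $1/2-\varepsilon$ on some query. The constant $1/2$ is optimal. So is the arity: over finitely many predicates of arity at most one, a single generative formalism represents all semicomputable name-invariant distributions. When queries may also use negation, the same dichotomy governs the existence of a generative universal prior in the style of Solomonoff.
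\end{abstract}

\section{Introduction}

Much of what an intelligent system knows is uncertain, and much of it concerns relations between objects. Probabilistic logics, probabilistic logic programs and generative models of graphs are all meant to represent knowledge of this kind. It is natural to ask whether one formalism can do the work of all the others.

For knowledge that is certain, \citet{ZJQ25} gave a positive answer. They define a knowledge base by its behavior, namely the queries that it answers positively on each database. This behavior must be logically closed, monotone in open-world observations, and invariant under renaming of constants. A knowledge representation formalism (KRF) is a decidable set of theories, each denoting a knowledge base, for which query answering is recursively enumerable. They construct a universal KRF by repairing every Turing machine into one that accepts a knowledge base, and they prove that all universal KRFs are recursively isomorphic. On this basis they argue that the disputes between declarative and procedural representations, and between symbolic and connectionist ones, lose much of their force. However, their framework has no probabilities and expressly leaves out bounded error. Thus it omits two features that are characteristic of learned representations.

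Probabilities can be represented in two ways. A theory may declare \emph{constraints} on them, as in probabilistic logic \citep{Nilsson86}. The answer to a query is then the best lower bound that follows from the constraints. Alternatively, a theory may describe a random procedure that \emph{generates} conclusions, as in the distribution semantics of logic programs \citep{Sato95,DKT07}. The answer is then the probability that the query is among the conclusions. A generative formalism may contain a full programming language, and its programs need not terminate. One would therefore expect the construction of a universal formalism to carry over. We prove that it does not.

Our contributions are as follows. Firstly, we extend the framework to probabilistic knowledge bases, and show that the constraint approach yields a universal formalism, unique up to recursive isomorphism (Theorem~\ref{thm:omega}). Secondly, we prove our main result (Theorem~\ref{thm:main}). Suppose that queries include conjunctions and disjunctions of ground atoms, and that some query predicate has arity at least two. Then for every generative formalism there is a computable distribution on which none of its theories has a worst-case error noticeably smaller than that of a coin toss. The condition on arity is exact (Theorem~\ref{thm:dichotomy}). Thirdly, for query languages containing all Boolean combinations of ground atoms, we show that a name-invariant universal prior always exists, and that it can be generative iff all query predicates have arity at most one (Theorem~\ref{thm:prior}). No complexity-theoretic assumption is used.

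The main result is not the familiar diagonalization against total programs, because theories are allowed to diverge. Its source is the invariance under renaming. A generative theory that gives positive probability to one edge between two objects must do so for every pair of objects, within a single distribution. We show that this forces it to make a claim about the large-scale structure of the graph. A computable distribution can wait for that claim and then falsify it by deleting an arbitrarily small fraction of its edges.

\section{Conventions and Notations}

Let $[n]:=\{0,\dots,n-1\}$. Finite objects are identified with their codes, and $W_0,W_1,\dots$ is the standard list of recursively enumerable (r.e.) sets. A function $f$ from a recursive set of finite objects to $[0,1]$ is \emph{semicomputable} if the set of pairs $(x,r)$ with $r$ rational and $r<f(x)$ is r.e. It is \emph{computable} if both $f$ and $1-f$ are semicomputable.

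Let $\Delta=\{c_0,c_1,\dots\}$ be the set of constants. A \emph{renaming} is a permutation of $\Delta$ that moves finitely many constants. On a finite object, every injection of $\Delta$ into itself acts like some renaming. A \emph{ground atom} is an atom without variables and equality. We write $\vDash$ for logical implication.

All measures are Borel probability measures. By inclusion and exclusion, the distribution of a random subset of a countable set is determined by the probabilities of containing the finite sets. Every sequence of such distributions has a subsequence that \emph{converges} to a distribution, in the sense that the probability of each event depending on finitely many elements converges.

Digraphs have no loops and are identified with their sets of edges. For a digraph $G$ on $\NN$, let $G[n]$ be its restriction to $[n]$. A random digraph on $\NN$, or a random sequence indexed by $\NN$, is \emph{exchangeable} if its distribution is invariant under permutations of $\NN$. We use three known results. For the first two, see \citet{Kallenberg05}.

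\begin{fact}[de Finetti]\label{fact:df}
The distribution of an infinite exchangeable sequence with values in a finite set is a mixture of distributions of independent, identically distributed sequences.
\end{fact}

\begin{fact}[\citealp{Aldous81,Hoover79}]\label{fact:ah}
For every exchangeable random digraph $G$ on $\NN$, there is a Borel function $f:[0,1]^4\to\{0,1\}$ such that $G$ has the same distribution as
$\{(i,j):i\ne j,\ f(\xi,\xi_i,\xi_j,\xi_{\{i,j\}})=1\}$,
where all the variables $\xi$, $\xi_i$ and $\xi_{\{i,j\}}$ are independent and uniform on $[0,1]$.
\end{fact}

\begin{fact}[\citealp{Ershov73}]\label{fact:ershov}
Let $\alpha$ and $\beta$ be mappings with domain $\NN$ such that $\alpha=\beta\circ p$ and $\beta=\alpha\circ p'$ for some total recursive $p$ and $p'$. Suppose that $\alpha$ is precomplete, i.e., for every partial recursive $h$ there is a total recursive $g$ such that $\alpha(g(x))=\alpha(h(x))$ whenever $h(x)$ is defined. Then $\beta=\alpha\circ p''$ for some recursive permutation $p''$ of $\NN$.
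\end{fact}

\section{Framework}

We follow \citet{ZJQ25} and change only the kind of answer that a knowledge base gives.

{\medskip\noindent\bf Databases and Queries. }
Fix a database signature $\sigma_D$ and a query signature $\sigma_Q$, each consisting of $\Delta$ and finitely many predicate symbols. We call $\sigma_Q$ \emph{monadic} if all its predicate symbols have arity at most one. Each predicate symbol of $\sigma_D$ is either open-world or closed-world. A \emph{database} records the observed truth values of finitely many ground atoms of $\sigma_D$. A database $D'$ \emph{extends} $D$ if it is obtained from $D$ by adding observations on open-world predicates only. Let $\DD$ be the class of all databases, or the class of those with positive observations only. The database without observations is denoted by $\emptyset$.

Fix a \emph{query language} $\QQ$, that is, a recursive class of first-order sentences of $\sigma_Q$ that is closed under conjunction and renaming and contains a non-tautology. A \emph{ground query} is a Boolean combination of ground atoms of $\sigma_Q$. It is \emph{positive} if it is built with $\wedge$ and $\vee$ only. For instance, the language of unions of conjunctive queries (existential positive sentences) contains all positive ground queries.

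{\medskip\noindent\bf Knowledge Bases. }
A \emph{belief state} is a set $S\subseteq\QQ$ that contains the tautologies of $\QQ$ and is closed under conjunction and under implication within $\QQ$. The belief states form a closed subset $\St$ of the space $\{0,1\}^{\QQ}$. A knowledge base in the sense of \citet{ZJQ25} assigns a belief state to every database, in a way that is monotone under extensions and commutes with renamings. We now let the belief state be random. For a measure $P$ on $\St$, write $P[\phi]:=P\{S:\phi\in S\}$.

\begin{defn}\label{defn:pkb}
A \emph{probabilistic knowledge base (PKB)} is a function $B:\DD\times\QQ\to[0,1]$ with the following properties:
\begin{enumerate}
\item (Coherence) For every $D$ there is a nonempty set $\mathcal{C}_D$ of measures on $\St$ such that $B(D,\phi)=\inf_{P\in\mathcal{C}_D}P[\phi]$ for all $\phi$.
\item (Monotonicity) If $D'$ extends $D$, then $B(D,\phi)\le B(D',\phi)$.
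\item (Invariance) $B(\tau(D),\tau(\phi))=B(D,\phi)$ for every renaming $\tau$.
\end{enumerate}
We call $B$ \emph{generative} if every $\mathcal{C}_D$ can be chosen to be a singleton. A random belief state with this distribution is then said to \emph{generate} $B(D,\cdot)$.
\end{defn}

Coherence says that $B(D,\cdot)$ is a lower probability \citep{Walley91}. The generative PKBs include ordinary probabilities. As belief states may be incomplete, they also include belief functions \citep{Dempster67,Shafer76}.

\begin{exm}\label{exm:basic}
The characteristic function of a knowledge base in the original sense is a generative PKB. For $r\in[0,1]$, let $B^r$ be generated by the belief state that equals $\QQ$ with probability $r$ and otherwise consists of the tautologies. Then $B^r$ answers $r$ to every non-tautology. In particular, the ``coin toss'' $B^{1/2}$ differs from every PKB by at most $1/2$ on every input.
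\end{exm}

The next definition gives the PKBs that serve as our targets.

\begin{defn}\label{defn:law}
A \emph{world} is a set of ground atoms of $\sigma_Q$. A \emph{law} is a measure $\nu$ on worlds that is invariant under renamings. For a ground query $\phi$, let $\nu(\phi)$ be the probability that $\phi$ is true when exactly the atoms in the random world are true. We call $\nu$ \emph{(semi)computable} if $\phi\mapsto\nu(\phi)$ is (semi)computable on positive ground queries. Finally, let
$$B_\nu(D,\phi):=\nu\{A:A\vDash\phi\}.$$
\end{defn}

The function $B_\nu$ is a generative PKB, and $B_\nu(D,\phi)=\nu(\phi)$ for positive ground $\phi$. By compactness, a world implies $\phi$ iff one of its finite subsets does, and these finite subsets can be enumerated. Hence $B_\nu$ is semicomputable whenever $\nu$ is, uniformly in $\nu$. If $\nu$ is computable, then by inclusion and exclusion $\nu(\phi)$ is computable on all ground queries.

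{\medskip\noindent\bf Formalisms. }
For probabilities, semicomputability plays the role of recursively enumerable query answering.

\begin{defn}\label{defn:pkrf}
A \emph{probabilistic KRF (pKRF)} is a mapping $\Gamma$ such that
\begin{enumerate}
\item $\textit{dom}(\Gamma)$ is a recursive set, whose elements are called \emph{theories};
\item $\Gamma(\pi)$ is a PKB for every theory $\pi$;
\item the function $(\pi,D,\phi)\mapsto\Gamma(\pi)(D,\phi)$ is semicomputable.
\end{enumerate}
We call $\Gamma$ \emph{generative} if every $\Gamma(\pi)$ is generative.
\end{defn}

The definition of a generative pKRF does not require an algorithm that samples the belief states. This makes our negative results stronger.

\begin{exm}
Every KRF of \citet{ZJQ25} is a generative pKRF. For another example, let all database predicates be open-world. Let a theory consist of finitely many first-order sentences and finitely many atoms labeled by rational probabilities. Auxiliary predicate and function symbols are allowed, but constants from $\Delta$ are not. Select every variable-free instance of each labeled atom independently with the given probability. Let $S$ be the set of queries implied by the sentences, the database and the selected instances. This defines a generative pKRF. If the sentences are definite clauses, it is the distribution semantics of \citet{Sato95}.
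\end{exm}

\section{Universal pKRFs}

The notions used to compare formalisms are the same as for certain knowledge.

\begin{defn}
A pKRF $\Gamma$ is \emph{reducible to} a pKRF $\Gamma_0$ if $\Gamma=\Gamma_0\circ p$ for some recursive function $p:\textit{dom}(\Gamma)\to\textit{dom}(\Gamma_0)$. They are \emph{recursively isomorphic} if $p$ can be chosen to be a bijection. A pKRF is \emph{universal} if every pKRF is reducible to it.
\end{defn}

We obtain a universal pKRF by letting theories list constraints. A \emph{constraint} is a triple $(D_0,\psi,r)$ with $D_0\in\DD$, $\psi\in\QQ$ and $r\in[0,1]$ rational. For $e\in\NN$ and $D\in\DD$, let $\mathcal{C}^e_D$ be the set of measures $P$ on $\St$ such that
\begin{equation}\label{eq:constraint}
P[\tau(\psi)]\ge r
\end{equation}
whenever $(D_0,\psi,r)$ is a constraint in $W_e$, $\tau$ is a renaming, and $D$ extends $\tau(D_0)$. Define
$$\Omega(e)(D,\phi):=\inf\{P[\phi]:P\in\mathcal{C}^e_D\}.$$

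\begin{thm}\label{thm:omega}
$\Omega$ is a universal pKRF, and its range consists of all semicomputable PKBs. All universal pKRFs are recursively isomorphic.
\end{thm}

\begin{proof}
The set $\mathcal{C}^e_D$ contains the point mass at $\QQ$, and it can only shrink when $D$ is extended. A renaming $\tau$ maps $\mathcal{C}^e_D$ onto $\mathcal{C}^e_{\tau(D)}$. So $\Omega(e)$ is a PKB.

To approximate $\Omega(e)(D,\phi)$, enumerate the inequalities~\eqref{eq:constraint} and the instances of the closure conditions that define belief states. Let $F_s$ be the finite set consisting of $\phi$ and the queries mentioned in the first $s$ steps. Consider the distributions on those subsets of $F_s$ that meet the conditions listed so far. Let $\ell_s$ be the minimum of $P[\phi]$ over these distributions, subject to the inequalities listed so far. This is the value of a feasible rational linear program, so it can be computed. Clearly $\ell_s\le\ell_{s+1}\le\Omega(e)(D,\phi)$. Regard optimal solutions as distributions on subsets of $\QQ$, and take the limit $P$ of a convergent subsequence. Every condition and every inequality depends on finitely many queries. Therefore $P\in\mathcal{C}^e_D$ and $P[\phi]=\sup_s\ell_s$. It follows that $\Omega(e)(D,\phi)=\sup_s\ell_s$, and $\Omega$ is a pKRF.

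Let $B$ be a semicomputable PKB, with sets $\mathcal{C}_D$ as in Definition~\ref{defn:pkb}. Let $W_e$ be the set of constraints $(D,\phi,r)$ with $r<B(D,\phi)$. Then $\Omega(e)\ge B$. By monotonicity and invariance, $\mathcal{C}_D\subseteq\mathcal{C}^e_D$, so $\Omega(e)\le B$. If $B=\Gamma(\pi)$ for a pKRF $\Gamma$, then $e$ can be computed from $\pi$. This proves the first statement.

The mapping $\Omega$ is precomplete: given $h$, let $g(x)$ be an index of the set that equals $W_{h(x)}$ if $h(x)$ is defined and is empty otherwise. A universal pKRF represents $B^r$ for every rational $r\in[0,1]$. Its domain is thus an infinite recursive set, which we may identify with $\NN$. By Fact~\ref{fact:ershov}, it is recursively isomorphic to $\Omega$.
\end{proof}

So far the theory agrees with that of certain knowledge. In particular, $\Omega$ represents every computable law exactly.

\section{Generative pKRFs}

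We now ask whether a generative formalism can do the same. Suppose that $\sigma_Q$ has a predicate symbol $R$ of arity at least two, and that $\QQ$ contains all positive ground queries. For $i\ne j$, let
$$E_{ij}:=R(c_i,c_j,\dots,c_j).$$
Every world or belief state determines a digraph on $\NN$, consisting of the pairs $(i,j)$ for which it contains $E_{ij}$.

We first define the queries on which generative theories will fail.

\begin{defn}
Let $q$ be a prime, $m\ge1$, $N:=q^m$ and $n\ge N$. A \emph{labeling} is a function $x:[n]\to\FF_q^m$. It is \emph{balanced} if it takes every value at most $2n/N$ times. It \emph{blocks} a pair $(i,j)$ if the inner product $x(i)\cdot x(j)$ equals $1$. A digraph on $[n]$ is \emph{$(q,m)$-sieved} if some balanced labeling blocks none of its edges. If some digraph on $[n]$ is not $(q,m)$-sieved, let
$$\psi_{q,m,n}:=\bigvee_{H}\ \bigwedge_{(i,j)\in H}E_{ij},$$
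where $H$ ranges over all such digraphs. Otherwise $\psi_{q,m,n}$ is undefined.
\end{defn}

Since $n\ge N$, balanced labelings exist, and so the digraph without edges is sieved. Thus $\psi_{q,m,n}$, when defined, is a positive ground query. Deleting edges preserves being sieved. Hence $\psi_{q,m,n}$ is true in a world iff the digraph of that world, restricted to $[n]$, is not $(q,m)$-sieved.

A random labeling blocks a given pair with probability at most $1/q$, whatever $m$ is. Making a digraph sieved therefore costs few edges. Nevertheless, no exchangeable random digraph with edges is sieved for all $m$. This is the key lemma, and it is proved in the appendix.

\begin{lem}\label{lem:key}
For every exchangeable random digraph $G$ on $\NN$ and every prime $q$,
$$\lim_{m\to\infty}\ \limsup_{n\to\infty}\ \Pr\bigl[\,G\text{ has an edge and }G[n]\text{ is $(q,m)$-sieved}\,\bigr]=0.$$
\end{lem}

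Consequently, a generative PKB that believes in an edge must also believe in one of the queries $\psi_{q,m,n}$.

\begin{lem}\label{lem:commit}
Let $B$ be a generative PKB, and let $S$ generate $B(\emptyset,\cdot)$. Let $Y$ be an event on which $E_{01}\in S$, and let $0<r<\Pr[Y]$. Then for every prime $q$ there is an $m$ such that, for all sufficiently large $n$, the query $\psi_{q,m,n}$ is defined and $\Pr[Y\text{ and }\psi_{q,m,n}\in S]>r$.
\end{lem}

\begin{proof}
Let $G$ be the digraph of $S$. For a finite nonempty set $H$ of edges, the closure properties of $S$ give
$$\Pr[H\subseteq G]=B\Bigl(\emptyset,\bigwedge_{(i,j)\in H}E_{ij}\Bigr).$$
By invariance, $G$ is exchangeable. On $Y$, it has an edge. By Lemma~\ref{lem:key}, there is an $m$ such that, for all sufficiently large $n$, with probability greater than $r$ the event $Y$ holds and $G[n]$ is not $(q,m)$-sieved. In that case $\psi_{q,m,n}$ is defined and $S$ contains one of its disjuncts, so $\psi_{q,m,n}\in S$.
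\end{proof}

Next we build laws that reject a prescribed sequence of these queries. Fix a rational $\varepsilon\in(0,1)$. For $s\in\NN$, let $\varepsilon_s:=\varepsilon2^{-s-1}$, and let $q_s$ be the least prime that is at least $1/\varepsilon_s$. Call a pair $(m,n)$ \emph{$s$-admissible} if $m\ge1$, $n\ge q_s^{2m}/\varepsilon_s$, and $\psi_{q_s,m,n}$ is defined. This property is decidable. A \emph{schedule} is a total recursive function that either declares a stage $s$ \emph{idle} or assigns to it an $s$-admissible pair $(m_s,n_s)$. In the latter case we call $s$ \emph{active} and write $\psi_s:=\psi_{q_s,m_s,n_s}$.

\begin{lem}\label{lem:schedule}
For every schedule there is a computable law $\nu$ such that $\nu(E_{01})\ge1-\varepsilon$, $\nu(\psi_s)\le\varepsilon_s$ for every active stage $s$, and every ground atom not of the form $E_{ij}$ has probability $0$.
\end{lem}

\begin{proof}
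For every active $s$ and every $i\in\NN$, choose $x_s(i)\in\FF_{q_s}^{m_s}$ uniformly and independently. Let $\nu$ be the distribution of the world
$$A:=\{E_{ij}:i\ne j,\text{ and }x_s(i)\cdot x_s(j)\ne1\text{ for every active }s\}.$$
This is a law. Stage $s$ excludes a given atom with probability at most $1/q_s\le\varepsilon_s$, so $\nu(E_{01})\ge1-\varepsilon$. For the same reason, ignoring all stages $s\ge t$ changes the probability of a ground query with $k$ atoms by at most $k2^{-t}$. The resulting probability is a rational number that can be computed from the first $t$ values of the schedule. Thus $\nu$ is computable.

Let $s$ be active, $N:=q_s^{m_s}$ and $n:=n_s$. If $x_s$ is balanced on $[n]$, then $\psi_s$ is false in $A$. The number of occurrences of a given value has mean $n/N$ and variance at most $n/N$. By Chebyshev's inequality, it exceeds $2n/N$ with probability at most $N/n$. Hence $\nu(\psi_s)\le N^2/n\le\varepsilon_s$.
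\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Suppose that $\sigma_Q$ is not monadic and that $\QQ$ contains all positive ground queries. For every generative pKRF $\Gamma$ and every $\varepsilon>0$, there is a computable law $\nu$ such that the following hold for every theory $\pi$ of $\Gamma$:
\begin{enumerate}
\item There is a positive ground query $\phi$ with $|\Gamma(\pi)(\emptyset,\phi)-\nu(\phi)|>1/2-\varepsilon$.
\item If $\Gamma(\pi)(\emptyset,\phi)\le\nu(\phi)$ for all positive ground queries $\phi$, then $\Gamma(\pi)(\emptyset,\alpha)=0$ for every ground atom $\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $\varepsilon$ is rational and less than $1$. The set of pairs $(\pi,r)$, where $\pi$ is a theory and $r$ is a rational with $0<r<\Gamma(\pi)(\emptyset,E_{01})$, is r.e. Enumerate it in stages, so that each stage takes finite time and produces at most one pair.

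Define a schedule as follows. If stage $s$ produces no pair, it is idle. If it produces $(\pi,r)$, search in parallel through all $s$-admissible pairs $(m,n)$ until one is found with
$$\Gamma(\pi)(\emptyset,\psi_{q_s,m,n})>r,$$
and assign this pair to $s$. The inequality is an r.e.\ condition. By Lemma~\ref{lem:commit}, applied to the event $E_{01}\in S$, some $s$-admissible pair satisfies it. So every search terminates, and we indeed have a schedule. Let $\nu$ be the law given by Lemma~\ref{lem:schedule}.

Fix a theory $\pi$, and let $b:=\Gamma(\pi)(\emptyset,E_{01})$. Suppose $b>0$, and let $r_0<r_1<\cdots$ be positive rationals converging to $b$. The pairs $(\pi,r_k)$ are produced at distinct stages $s_k$. Therefore
\begin{equation}\label{eq:over}
\Gamma(\pi)(\emptyset,\psi_{s_k})-\nu(\psi_{s_k})>r_k-\varepsilon_{s_k}\longrightarrow b\qquad(k\to\infty).
\end{equation}
For any value of $b$, we also have $\nu(E_{01})-\Gamma(\pi)(\emptyset,E_{01})\ge1-\varepsilon-b$. The supremum of the error over all positive ground queries is thus at least
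$$\max\{b,\,1-\varepsilon-b\}\ge(1-\varepsilon)/2>1/2-\varepsilon.$$
This proves Statement~1. Under the hypothesis of Statement~2, \eqref{eq:over} forces $b=0$. By invariance, $\Gamma(\pi)(\emptyset,E_{ij})=0$ for all $i\ne j$. Every other ground atom has probability $0$ under $\nu$, and hence receives the answer $0$ as well.
\end{proof}

By Example~\ref{exm:basic}, the constant $1/2$ cannot be increased. Statement~2 shows that it does not help to settle for sound lower bounds either: a theory that never overestimates $\nu$ says nothing about any atom.

\begin{cor}\label{cor:nouniv}
Under the assumptions of Theorem~\ref{thm:main}, there is no generative pKRF to which all generative pKRFs are reducible. In particular, no universal pKRF is generative.
\end{cor}

\begin{proof}
Given a generative $\Gamma$, take $\nu$ from Theorem~\ref{thm:main} with $\varepsilon=1/4$. The generative pKRF whose only theory denotes $B_\nu$ is not reducible to $\Gamma$.
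\end{proof}

Thus the repair of Turing machines used by \citet{ZJQ25} has no generative counterpart. No algorithm turns every program into one for a semicomputable generative PKB while preserving the meaning of the programs that already denote one.

The theorem survives two natural changes to its setting; proofs are in the appendix. The first concerns laws that speak only about objects mentioned in the database. Let $O$ be a unary open-world predicate symbol of $\sigma_D$. For a world $A$, let $A|_D$ consist of the atoms of $A$ all of whose constants $c$ have $O(c)$ observed true in $D$. Then $B^O_\nu(D,\phi):=\nu\{A:A|_D\vDash\phi\}$ is a generative PKB.

\begin{cor}\label{cor:active}
Suppose, in addition to the assumptions of Theorem~\ref{thm:main}, that $\sigma_D$ has such a symbol $O$. For every generative pKRF $\Gamma$ and every $\varepsilon>0$, there is a computable law $\nu$ such that every $\Gamma(\pi)$ differs from $B^O_\nu$ by more than $1/2-\varepsilon$ on some input.
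\end{cor}

The second concerns query languages without disjunction, such as conjunctive queries. Call a generative pKRF $\Gamma$ \emph{sampled} if some probabilistic Turing machine, on input $\pi$, enumerates a random belief state that generates $\Gamma(\pi)(\emptyset,\cdot)$.

\begin{cor}\label{cor:sampled}
Suppose that $\sigma_Q$ is not monadic and that $\QQ$ contains all ground atoms. For every sampled pKRF $\Gamma$ there is a computable law $\nu$ with $B_\nu\notin\textit{ran}(\Gamma)$.
\end{cor}

It remains to see whether a binary predicate is needed. We treat the monadic case in a form that will also serve in the next section. Let $Z$ and $L$ be finite partial orders with least elements. A \emph{configuration} is an element of $Z\times L^{\NN}$, ordered coordinatewise. A measure on configurations is \emph{exchangeable} if it is invariant under permutations of $\NN$. An \emph{up-event} is an upward closed set of configurations that depends on finitely many coordinates. The \emph{description} of a measure $\nu$ is the set of pairs $(U,r)$ such that $U$ is an up-event and $r$ is a rational with $r<\nu(U)$. The following lemma is proved in the appendix.

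\begin{lem}\label{lem:monadic}
There are exchangeable measures $\nu_0,\nu_1,\dots$ on configurations such that $(e,U)\mapsto\nu_e(U)$ is semicomputable on up-events, and $\nu_e=\nu$ whenever $W_e$ is the description of an exchangeable measure $\nu$.
\end{lem}

\begin{thm}\label{thm:dichotomy}
Suppose that $\QQ$ contains all positive ground queries. The following are equivalent:
\begin{enumerate}
\item $\sigma_Q$ is monadic.
\item Some generative pKRF represents $B_\nu$ for every semicomputable law $\nu$.
\item There are a generative pKRF $\Gamma$ and a constant $\delta<1/2$ such that, for every computable law $\nu$, some $\Gamma(\pi)$ differs from $B_\nu$ by at most $\delta$ on every input.
\end{enumerate}
\end{thm}

\begin{proof}
Assume Statement~1. Let $Z$ and $L$ be the power sets of the sets of nullary and unary predicate symbols of $\sigma_Q$, respectively. Configurations are then worlds. Apart from the empty and the full event, the up-events are exactly the events defined by positive ground queries. So the measures $\nu_e$ of Lemma~\ref{lem:monadic} are uniformly semicomputable laws, and every semicomputable law is among them. The mapping $e\mapsto B_{\nu_e}$ witnesses Statement~2. Statement~2 trivially implies Statement~3, which implies Statement~1 by Theorem~\ref{thm:main}.
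\end{proof}

\section{Universal Priors}

For induction, one does not need to represent each law separately. It is enough to have one prior that gives each computable law a positive share of its weight. For binary sequences, semicomputable priors of this kind exist and are generated by probabilistic machines \citep{Solomonoff64,ZL70}. We now consider the corresponding question for relational data, where the prior should not depend on the names of objects.

\begin{defn}
Suppose that $\QQ$ contains all ground queries. A \emph{universal prior} is a semicomputable PKB $B$ such that
\begin{enumerate}
\item (Consistency) $B(D,\phi)=0$ whenever $\phi$ is unsatisfiable;
\item (Dominance) for every computable law $\nu$ there is a $c>0$ such that $B(\emptyset,\phi)\ge c\,\nu(\phi)$ for all ground queries $\phi$.
\end{enumerate}
\end{defn}

Consistency excludes the trivial solution $B^{1/2}$.

\begin{thm}\label{thm:prior}
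Suppose that $\QQ$ contains all ground queries. Then a universal prior exists. A generative universal prior exists iff $\sigma_Q$ is monadic.
\end{thm}

\begin{proof}
The two existence statements are proved in the appendix. Here we suppose that $\sigma_Q$ is not monadic and that $B$ is a consistent, semicomputable, generative PKB, and we show that dominance fails. Let $S$ generate $B(\emptyset,\cdot)$. By consistency, $S$ almost surely does not contain two queries that contradict each other.

We construct a schedule with $\varepsilon=1/4$. For every $k\ge1$ we maintain a list $\psi^1,\dots,\psi^j$ of queries, initially empty. With the current list we associate the query
$$\chi_k:=E_{01}\wedge\neg\psi^1\wedge\dots\wedge\neg\psi^j.$$
Let $n(k)$ be least such that all constants of $\chi_k$ have indices in $[n(k)]$. For a digraph $H$ on $[n(k)]$, let $\delta_H$ be the conjunction of the literals that specify all its edges and non-edges. Let $w_k$ be the sum of $B(\emptyset,\delta_H)$ over all $H$ with $\delta_H\vDash\chi_k$. The inequality $w_k>1/k$ is an r.e.\ condition on $k$ and its current list.

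Let the stages correspond recursively to the pairs $(k,t)$ with $k\ge1$ and $t\in\NN$. At the stage $s$ for $(k,t)$, try for $t$ steps to verify that $w_k>1/k$. If this fails, the stage is idle. Otherwise search for an $s$-admissible pair $(m,n)$ such that
\begin{equation}\label{eq:mass}
B(\emptyset,\neg\psi^1\wedge\dots\wedge\neg\psi^j\wedge\psi_{q_s,m,n})>1/k.
\end{equation}
Assign this pair to $s$, and append $\psi_{q_s,m,n}$ to the list for $k$.

The search terminates. Indeed, let $Y$ be the event that $S$ contains some $\delta_H$ with $\delta_H\vDash\chi_k$. Distinct queries $\delta_H$ contradict each other, so $\Pr[Y]=w_k>1/k$. On $Y$ we have $\chi_k\in S$, and hence $E_{01}\in S$. Lemma~\ref{lem:commit} now gives an $s$-admissible pair that satisfies~\eqref{eq:mass}.

For a fixed $k$, the queries in the successive instances of~\eqref{eq:mass} contradict each other, and each belongs to $S$ with probability greater than $1/k$. So the list for $k$ is extended fewer than $k$ times. Its final value satisfies $w_k\le1/k$, for otherwise a later stage would extend it.

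Let $\nu$ be the law given by Lemma~\ref{lem:schedule}. For the final list we have $\nu(\chi_k)\ge1-\varepsilon-\sum_s\varepsilon_s=1/2$. If dominance held for $\nu$ with a constant $c$, summing over $H$ would give $1/k\ge w_k\ge c\,\nu(\chi_k)\ge c/2$ for every $k$. This is impossible.
\end{proof}

\section{Conclusions and Related Work}

We have extended the theory of KRFs to probabilistic knowledge. Formalisms that constrain probabilities behave like formalisms for certain knowledge: a universal one exists and is unique up to recursive isomorphism. For query languages with all positive ground queries, a formalism that generates probabilities can cover all computable laws iff the query signature is monadic, and allowing bounded error does not change this.

This bears on the declarative versus procedural controversy. The distinction that matters here is semantic, between stating constraints on a distribution and producing one. Only the former can be universal for name-invariant relational knowledge. The limitation on generative formalisms is indifferent to whether they are symbolic or connectionist. It applies to any recursive family of programs or networks whose members all define generative PKBs with uniformly semicomputable probabilities.

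The scope of the negative results should be kept in mind. The missed law depends on the formalism, and we give no bound on the time needed to compute it. The error is a worst case over infinitely many queries. The positive part of Theorem~\ref{thm:dichotomy} concerns laws, which do not depend on the database. We leave open whether Corollary~\ref{cor:sampled} holds for generative pKRFs that are not sampled. We also leave open whether generativity can be weakened in Theorem~\ref{thm:main} to the inequality $B(D,\phi\vee\psi)+B(D,\phi\wedge\psi)\ge B(D,\phi)+B(D,\psi)$.

Theorem~\ref{thm:omega} adapts the theorem of \citet{ZJQ25}, which in turn follows \citet{Rogers58}. It replaces logical closure by probabilistic entailment in the sense of \citet{Nilsson86} and \citet{Walley91}. \citet{ZZYFJ20} proved that certain families of tractable ontology languages have no universal member. Their languages come with terminating compilers, whereas pKRFs are subject to no resource bound or termination requirement.

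The closest work is on the computability of exchangeable distributions. Renaming-invariant measures on relational structures go back to \citet{Gaifman64}, and \citet{JS20} used the representation of Aldous and Hoover to characterize projective relational models. \citet{FR12} proved a computable version of de Finetti's theorem. Lemma~\ref{lem:monadic} is a semicomputable counterpart for finitely many types, and its proof borrows the approximation by simple valuations from \citet{JP89}. \citet{AAFRR19} showed that some computably samplable exchangeable graphs have no computable graphon. That result concerns one particular way of representing a law. Theorem~\ref{thm:main} concerns every generative pKRF, whatever its theories look like. The inner-product estimate used for Lemma~\ref{lem:key} is Lindsey's lemma; see \citet{CG88}. Finally, \citet{Putnam63} diagonalized against computable inductive methods. Passing to semicomputable priors restores dominance for sequences, and Theorem~\ref{thm:prior} shows that it does not do so for generative, name-invariant priors on binary relations.

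\begin{thebibliography}{99}
\small

\bibitem[Ackerman et~al.(2019)]{AAFRR19}
Ackerman, N.~L.; Avigad, J.; Freer, C.~E.; Roy, D.~M.; and Rute, J.~M. 2019.
Algorithmic barriers to representing conditional independence. In \emph{Proc.\ LICS}.

\bibitem[Aldous(1981)]{Aldous81}
Aldous, D.~J. 1981. Representations for partially exchangeable arrays of random variables. \emph{J.\ Multivariate Anal.} 11: 581--598.

\bibitem[Chor and Goldreich(1988)]{CG88}
Chor, B.; and Goldreich, O. 1988. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM J.\ Comput.} 17: 230--261.

\bibitem[Dempster(1967)]{Dempster67}
Dempster, A.~P. 1967. Upper and lower probabilities induced by a multivalued mapping. \emph{Ann.\ Math.\ Statist.} 38: 325--339.

\bibitem[De~Raedt et~al.(2007)]{DKT07}
De~Raedt, L.; Kimmig, A.; and Toivonen, H. 2007. ProbLog: A probabilistic Prolog and its application in link discovery. In \emph{Proc.\ IJCAI}.

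\bibitem[Ershov(1973)]{Ershov73}
Ershov, Yu.~L. 1973. Theorie der Numerierungen I. \emph{Z.\ Math.\ Logik Grundlagen Math.} 19: 289--388.

\bibitem[Freer and Roy(2012)]{FR12}
Freer, C.~E.; and Roy, D.~M. 2012. Computable de Finetti measures. \emph{Ann.\ Pure Appl.\ Logic} 163: 530--546.

\bibitem[Gaifman(1964)]{Gaifman64}
Gaifman, H. 1964. Concerning measures in first order calculi. \emph{Israel J.\ Math.} 2: 1--18.

\bibitem[Hoover(1979)]{Hoover79}
Hoover, D.~N. 1979. Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

\bibitem[Jaeger and Schulte(2020)]{JS20}
Jaeger, M.; and Schulte, O. 2020. A complete characterization of projectivity for statistical relational models. In \emph{Proc.\ IJCAI}.

\bibitem[Jones and Plotkin(1989)]{JP89}
Jones, C.; and Plotkin, G.~D. 1989. A probabilistic powerdomain of evaluations. In \emph{Proc.\ LICS}.

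\bibitem[Kallenberg(2005)]{Kallenberg05}
Kallenberg, O. 2005. \emph{Probabilistic Symmetries and Invariance Principles}. Springer.

\bibitem[Nilsson(1986)]{Nilsson86}
Nilsson, N.~J. 1986. Probabilistic logic. \emph{Artif.\ Intell.} 28: 71--87.

\bibitem[Putnam(1963)]{Putnam63}
Putnam, H. 1963. ``Degree of confirmation'' and inductive logic. In \emph{The Philosophy of Rudolf Carnap}. Open Court.

\bibitem[Rogers(1958)]{Rogers58}
Rogers, H. 1958. G\"odel numberings of partial recursive functions. \emph{J.\ Symb.\ Logic} 23: 331--341.

\bibitem[Sato(1995)]{Sato95}
Sato, T. 1995. A statistical learning method for logic programs with distribution semantics. In \emph{Proc.\ ICLP}.

\bibitem[Shafer(1976)]{Shafer76}
Shafer, G. 1976. \emph{A Mathematical Theory of Evidence}. Princeton University Press.

\bibitem[Solomonoff(1964)]{Solomonoff64}
Solomonoff, R.~J. 1964. A formal theory of inductive inference, Part I. \emph{Inform.\ Control} 7: 1--22.

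\bibitem[Walley(1991)]{Walley91}
Walley, P. 1991. \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall.

\bibitem[Zhang et~al.(2025)]{ZJQ25}
Zhang, H.; Jiang, G.; and Quan, D. 2025. A theory of formalisms for representing knowledge. In \emph{Proc.\ AAAI}. Extended version: arXiv:2412.11855.

\bibitem[Zhang et~al.(2020)]{ZZYFJ20}
Zhang, H.; Zhang, Y.; You, J.-H.; Feng, Z.; and Jiang, G. 2020. Towards universal languages for tractable ontology mediated query answering. In \emph{Proc.\ AAAI}. arXiv:1911.11359.

\bibitem[Zvonkin and Levin(1970)]{ZL70}
Zvonkin, A.~K.; and Levin, L.~A. 1970. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. \emph{Russian Math.\ Surveys} 25(6): 83--124.

\end{thebibliography}

\appendix
\section{Appendix: Detailed Proofs}

\subsection{Proofs in Section ``Generative pKRFs''}

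\begin{proof}[Proof of Lemma~\ref{lem:key}]
We first show that a balanced labeling blocks many pairs between any two large sets. Write $N=q^m$.

\medskip
\noindent\emph{Claim 1.} If $x$ is a balanced labeling of $[n]$ and $X,X'\subseteq[n]$ are disjoint, then $x$ blocks at least $|X||X'|/q-2n^2/\sqrt N$ pairs in $X\times X'$.

\smallskip
For $u\in\FF_q^m$, let $g(u)$ and $g'(u)$ be the numbers of elements of $X$ and $X'$, respectively, with label $u$. Since $g\le2n/N$ and $\sum_ug(u)\le n$, we have $\|g\|_2^2\le2n^2/N$. The same holds for $g'$. With $\zeta$ a primitive complex $q$-th root of unity, the number of blocked pairs is
$$\frac1q\sum_{a\in\FF_q}\zeta^{-a}\sum_{u,v}g(u)\,g'(v)\,\zeta^{a(u\cdot v)}.$$
The term $a=0$ contributes $|X||X'|/q$. For $a\ne0$, the matrix $(\zeta^{a(u\cdot v)})_{u,v}$ is $\sqrt N$ times a unitary matrix. So the inner sum has absolute value at most $\sqrt N\,\|g\|_2\|g'\|_2\le2n^2/\sqrt N$. This proves the claim.

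\medskip
By Fact~\ref{fact:ah}, we may assume that $G$ is given by a function $f$ and variables $\xi,\xi_i,\xi_{\{i,j\}}$. Write $\Pr_t$ for probability with $\xi$ fixed to $t$, and let
$$h_m(t):=\limsup_{n\to\infty}\ {\textstyle\Pr_t}\bigl[G\text{ has an edge and }G[n]\text{ is $(q,m)$-sieved}\bigr].$$

\noindent\emph{Claim 2.} For every $t$, we have $h_m(t)=0$ for all sufficiently large $m$.

\smallskip
Let $w(y,y'):=\int_0^1f(t,y,y',z)\,dz$. If $w=0$ almost everywhere, then $G$ almost surely has no edge, and the claim holds. Otherwise there is a $\beta\in(0,1)$ such that the set $M:=\{(y,y'):w(y,y')>\beta\}$ has positive measure. By Lebesgue's density theorem, $M$ has a density point in the interior of the unit square and off the diagonal. Hence there are disjoint intervals $I,I'\subseteq[0,1]$ of the same length $\ell>0$ such that $(I\times I')\setminus M$ has measure less than $\gamma:=\ell^2/(4q)$. Fix any $m$ so large that $2/\sqrt N\le\gamma$.

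Let $X:=\{i\in[n]:\xi_i\in I\}$ and $X':=\{j\in[n]:\xi_j\in I'\}$. Call a pair $(i,j)\in X\times X'$ \emph{good} if $(\xi_i,\xi_j)\in M$, and \emph{bad} otherwise. As $n\to\infty$, the ratio $|X||X'|/n^2$ tends to $\ell^2$ in probability. The number of bad pairs divided by $n^2$ has variance $O(1/n)$, and its mean tends to the measure of $(I\times I')\setminus M$. So with probability tending to $1$,
\begin{equation}\label{eq:typical}
|X||X'|/q\ge3\gamma n^2\quad\text{and there are at most $\gamma n^2$ bad pairs.}
\end{equation}

Fix values of the variables $\xi_i$ that satisfy~\eqref{eq:typical}. By Claim~1, every balanced labeling blocks at least $3\gamma n^2-\gamma n^2-\gamma n^2=\gamma n^2$ good pairs. Since $X$ and $X'$ are disjoint, distinct pairs in $X\times X'$ use distinct variables $\xi_{\{i,j\}}$. The good pairs are therefore edges independently, each with probability greater than $\beta$. There are at most $N^n$ labelings, so the conditional probability that $G[n]$ is $(q,m)$-sieved is at most
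$$N^n(1-\beta)^{\gamma n^2}.$$
This tends to $0$ as $n\to\infty$, which proves the claim.

\medskip
By Fatou's lemma, the upper limit over $n$ in the statement of Lemma~\ref{lem:key} is at most $\int_0^1h_m(t)\,dt$. By Claim~2 and dominated convergence, this integral tends to $0$ as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:active}]
Let $D_n$ be the database whose only observations are that $O(c_i)$ is true for $i\in[n]$. Define
$$\Gamma'(\pi)(D,\phi):=\sup_n\Gamma(\pi)(D_n,\phi).$$
This function is semicomputable and does not depend on $D$. By monotonicity, the supremum is a limit. Each renaming fixes $D_n$ for all large $n$, so $\Gamma'(\pi)$ satisfies invariance. The measures that generate $\Gamma(\pi)(D_n,\cdot)$ have a convergent subsequence. Its limit is a measure on the closed set $\St$, and it generates $\Gamma'(\pi)(D,\cdot)$. Hence $\Gamma'$ is a generative pKRF.

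Apply Theorem~\ref{thm:main} to $\Gamma'$ to obtain $\nu$. For every $\pi$ there is a positive ground query $\phi$ with $|\Gamma'(\pi)(\emptyset,\phi)-\nu(\phi)|>1/2-\varepsilon$. For all large $n$ we have $B^O_\nu(D_n,\phi)=\nu(\phi)$, while $\Gamma(\pi)(D_n,\phi)$ tends to $\Gamma'(\pi)(\emptyset,\phi)$. So $(D_n,\phi)$ is the required input for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sampled}]
Let $\mu_\pi$ be the distribution of the set of ground atoms that the machine enumerates on input $\pi$. For every conjunction $\phi$ of ground atoms, $\mu_\pi(\phi)=\Gamma(\pi)(\emptyset,\phi)$. By invariance, $\mu_\pi$ is a law. A positive ground query is true in the enumerated world iff it is true in a finite part of it. Running the machine on all finite sequences of coin tosses therefore shows that $\mu_\pi$ is semicomputable, uniformly in $\pi$.

Thus $\pi\mapsto B_{\mu_\pi}$ is a generative pKRF for the query language consisting of the positive ground queries. Theorem~\ref{thm:main}, with $\varepsilon=1/4$, gives a computable law $\nu$ that differs from every $\mu_\pi$. Distinct laws differ on some conjunction of ground atoms, and this conjunction belongs to $\QQ$. Hence $B_\nu\ne\Gamma(\pi)$ for every $\pi$.
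\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monadic}]
For measures on configurations, write $\mu\le\nu$ if $\mu(U)\le\nu(U)$ for every up-event $U$. We will approximate exchangeable measures from below by finite mixtures, in a way that can be certified by finitely many strict lower bounds.

A \emph{point} is a pair $x=(z,p)$, where $z\in Z$ and $p$ is a distribution on $L$. Let $\rho_x$ be the measure under which the $Z$-coordinate is $z$ and the other coordinates are independent with distribution $p$. By Fact~\ref{fact:df}, applied conditionally on the $Z$-coordinate, every exchangeable measure has the form $\nu=\int\rho_x\,d\lambda(x)$ for a measure $\lambda$ on points.

Call $V\subseteq L$ \emph{proper} if it is upward closed and does not contain the least element. Write $(z,p)\le(z',p')$ if $z\le z'$ and $p(V)\le p'(V)$ for every proper $V$. Then $x\le x'$ implies $\rho_x\le\rho_{x'}$. To see this, change the distribution of one coordinate at a time, and note that every section of an up-event is upward closed.

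A \emph{simple measure} $\mu$ is specified by $k\ge0$ points $x_i=(z_i,p_i)$, $i\in[k]$, with rational $p_i$, and by positive rationals $a_i$ with sum at most $1$. It equals $\sum_ia_i\rho_{x_i}$ plus the remaining mass on the least configuration. Simple measures are exchangeable, and their values on up-events are computable rationals.

For a nonempty set $J\subseteq[k]$ and an integer $\ell\ge1$, let $a(J):=\sum_{i\in J}a_i$. Let $U_{J,\ell}$ be the up-event that, for some $i\in J$, both of the following hold:
\begin{itemize}
\item the $Z$-coordinate is at least $z_i$;
\item for every proper $V$ with $p_i(V)>0$, the fraction of the first $\ell^4$ $L$-coordinates that lie in $V$ is at least $p_i(V)+1/\ell$.
\end{itemize}
Let $c:=2^{|L|}$. For an exchangeable measure $\nu$, write $\mu\sqsubset\nu$ if there is an $\ell$ such that
\begin{equation}\label{eq:cert}
\nu(U_{J,\ell})>a(J)+c/\ell^2\quad\text{for all nonempty }J\subseteq[k].
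\end{equation}

\noindent\emph{Claim 1.} If $\mu\sqsubset\nu$, then $\mu\le\nu$.

\smallskip
Write $\nu=\int\rho_x\,d\lambda(x)$, and let $X_J$ be the set of points $x$ with $x\ge x_i$ for some $i\in J$. Suppose $x=(z,p)\notin X_J$. Under $\rho_x$, the event $U_{J,\ell}$ can then occur only if, for some proper $V$, the fraction of the first $\ell^4$ coordinates in $V$ exceeds $p(V)+1/\ell$. By Chebyshev's inequality, $\rho_x(U_{J,\ell})\le c/\ell^2$. Hence $\nu(U_{J,\ell})\le\lambda(X_J)+c/\ell^2$, and \eqref{eq:cert} gives $a(J)<\lambda(X_J)$.

Let $U$ be an up-event. If it contains the least configuration, then $\mu(U)=\nu(U)=1$. Otherwise let $g(x):=\rho_x(U)$, which is a monotone function, and let $J_t:=\{i:g(x_i)>t\}$. If $J_t$ is nonempty, then $g>t$ on $X_{J_t}$. With $a(\emptyset):=0$, we obtain
$$\mu(U)=\int_0^1a(J_t)\,dt\le\int_0^1\lambda\{x:g(x)>t\}\,dt=\nu(U).$$

\noindent\emph{Claim 2.} For every exchangeable $\nu$ there are simple measures $\mu^{(K)}\sqsubset\nu$ such that $\mu^{(K)}(U)\to\nu(U)$ as $K\to\infty$, for every up-event $U$.

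\smallskip
Write $\nu=\int\rho_x\,d\lambda(x)$, and round each point $x=(z,p)$ to $x^-=(z,p^-)$ as follows. Let $l\in L$ be other than the least element. If $p(l)=0$, let $p^-(l):=0$. Otherwise let $p^-(l)$ be the largest multiple of $1/K$ that is strictly less than $p(l)$. The least element receives the remaining mass.

The rounding has finitely many values. Let $x_i$, $i\in[k]$, be those whose preimages have positive $\lambda$-measure $w_i$. Choose rationals $a_i$ with $(1-1/K)w_i<a_i<w_i$, and let $\mu^{(K)}$ be the resulting simple measure. The total variation distance between $p$ and $p^-$ is at most $|L|/K$. So if $U$ depends on $n$ of the $L$-coordinates, then $|\mu^{(K)}(U)-\nu(U)|\le(n|L|+1)/K$.

If $x^-=x_i$, then $p(V)>p_i(V)$ for every proper $V$ with $p_i(V)>0$. By the law of large numbers, $\rho_x(U_{J,\ell})\to1$ as $\ell\to\infty$ whenever $i\in J$. By Fatou's lemma,
$$\liminf_{\ell\to\infty}\nu(U_{J,\ell})\ge\sum_{i\in J}w_i>a(J).$$
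Hence \eqref{eq:cert} holds for large $\ell$, which proves the claim.

\medskip
Now fix $e$. Let $\mu_0$ be the simple measure with $k=0$. Given $\mu_s$, search for a simple measure $\mu_{s+1}$ such that
\begin{enumerate}
\item[(a)] $\mu_s\sqsubset\mu_{s+1}$;
\item[(b)] for some $\ell$, all the pairs $(U_{J,\ell},\,a(J)+c/\ell^2)$ associated with $\mu_{s+1}$ belong to $W_e$;
\item[(c)] $\mu_{s+1}(U)>r$ for every pair $(U,r)$ of an up-event and a rational that is enumerated into $W_e$ within $s$ steps.
\end{enumerate}
These conditions are r.e. If a search never succeeds, the sequence ends there. Let $\nu_e(U)$ be the supremum of $\mu_s(U)$ over all $s$ for which $\mu_s$ is defined. This is semicomputable in $(e,U)$.

By (a) and Claim~1, the sequence is nondecreasing. An event that fixes the values of finitely many coordinates is the difference of two nested up-events. So all finite-dimensional distributions converge, and their limits define an exchangeable measure whose value on each up-event $U$ is $\nu_e(U)$.

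Finally, suppose that $W_e$ is the description of an exchangeable measure $\nu$. Then (b) says that $\mu_{s+1}\sqsubset\nu$, and $\mu_0\sqsubset\nu$ holds vacuously. So at each step, (a) and (c) are implied by finitely many strict inequalities that $\nu$ itself satisfies. By Claim~2, the measure $\mu^{(K)}$ satisfies (a), (b) and (c) for large $K$. Thus every search succeeds. We have $\nu_e\le\nu$ by Claim~1 and $\nu_e\ge\nu$ by (c), so $\nu_e=\nu$.
\end{proof}

\subsection{Proofs in Section ``Universal Priors''}

\begin{proof}[Proof of the existence statements in Theorem~\ref{thm:prior}]
First let $\sigma_Q$ be monadic. Let $Z$ and $L$ be the sets of partial truth assignments to its nullary and unary predicate symbols, respectively, ordered by extension. A configuration is then a satisfiable set of ground literals. Take the measures $\nu_e$ from Lemma~\ref{lem:monadic}, and let $B_e(D,\phi)$ be the $\nu_e$-probability that the configuration implies $\phi$. Each $B_e$ is a consistent generative PKB. By compactness, as after Definition~\ref{defn:law}, these PKBs are uniformly semicomputable. So $B:=\sum_e2^{-e-1}B_e$ is consistent, generative and semicomputable.

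Let $\nu$ be a computable law. Adding to each world the negations of the atoms that it omits gives an exchangeable measure on configurations with an r.e.\ description. This measure is some $\nu_e$, and then $B(\emptyset,\phi)\ge2^{-e-1}\nu(\phi)$ for all ground queries $\phi$. Hence $B$ is a generative universal prior.

\medskip
Now let $\sigma_Q$ be arbitrary. A \emph{finite law} is specified by an integer $K\ge1$ and a rational distribution on the worlds that use only $c_0,\dots,c_{K-1}$. To sample from it, draw such a world $A$, and draw a function $h:\Delta\to\{c_0,\dots,c_{K-1}\}$ with independent uniform values. The result is the set of ground atoms $\alpha$ with $h(\alpha)\in A$. Finite laws are laws, and their values on ground queries are computable rationals.

Every law $\nu$ can be approximated arbitrarily well by finite laws on any finite set of ground queries. Indeed, suppose that the queries involve $k$ constants, and draw $A$ from the restriction of $\nu$ to $c_0,\dots,c_{K-1}$. Conditionally on $h$ being injective on the $k$ constants, the queries have the same probabilities as under $\nu$. Injectivity fails with probability at most $k^2/K$. It remains to approximate the distribution of $A$ by a rational one.

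For each $e$, enumerate the pairs $(\phi,r)\in W_e$ in which $\phi$ is a ground query and $r\in[0,1]$ is rational. \emph{Retain} an initial segment of this enumeration once a finite law $\mu$ has been found with $\mu(\phi)>r$ for all pairs in the segment. Let $B_e$ be the value of $\Omega$ at an index of the set of constraints $(D,\phi,r)$ with $D\in\DD$ and $(\phi,r)$ retained. These PKBs are uniformly semicomputable, and the set $\mathcal{C}^e$ of measures that defines $B_e(D,\cdot)$ does not depend on $D$.

Each $B_e$ is consistent. For a retained segment, sample a world from the corresponding finite law, add the negations of the omitted atoms, and take the set of implied queries. The resulting measure on $\St$ satisfies all renamings of the constraints in the segment, and gives probability $0$ to every unsatisfiable query. (For the empty segment, any finite law will do.) Taking the longest retained segment, or a convergent subsequence if there is no longest one, we obtain a member of $\mathcal{C}^e$ that gives probability $0$ to every unsatisfiable query.

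Let $B:=\sum_e2^{-e-1}B_e$. It is the lower envelope of the measures $\sum_e2^{-e-1}P_e$ with $P_e\in\mathcal{C}^e$. So it is a PKB, and it is consistent and semicomputable. Given a computable law $\nu$, let $W_e$ be the set of pairs $(\phi,r)$ with $\phi$ ground and $0\le r<\nu(\phi)$. By the approximation property, every pair is retained. Hence $B(\emptyset,\phi)\ge2^{-e-1}B_e(\emptyset,\phi)\ge2^{-e-1}\nu(\phi)$ for all ground queries $\phi$, and $B$ is a universal prior.
\end{proof}

\end{document}
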